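\documentclass[a4paper]{article}

\usepackage{amsmath, amssymb, enumerate, a4}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\of}[1]{\left( #1 \right)}
\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\pend}{\hfill $\square$ \medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Existence, rationality and size of strong set Shapley equilibria in zero-sum matrix games with multi-dimensional payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

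\begin{document}
\maketitle

\begin{abstract}
Hamel and L\"ohne proved by a compactness argument that every zero-sum matrix game with component-wise ordered payoffs in $\R^K$ has a strong set Shapley equilibrium. This theorem is sharpened and made effective. If the players order the payoffs by pointed closed convex cones $C_I$ and $C_{II}$, then existence holds for all games if, and only if, $C_I \cap (-C_{II}) = \{0\}$. For rational payoffs and rational polyhedral cones satisfying this condition, a rational equilibrium exists and is obtained from polynomially many linear programs. Equilibria can be recognized in polynomial time, and the payoff sets of an equilibrium can be approximated within $\eps$ in time polynomial in the input length and $\log(1/\eps)$. Finally, it is shown that no algorithm can write down an exact equilibrium in polynomial time: already for $K=2$ there are games in which every equilibrium uses a doubly exponentially small positive probability.
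\end{abstract}

\section{Introduction}

The aim of this paper is to find out how much of the strength of von Neumann's minimax theorem survives if the payoffs are vectors. In the scalar case, one knows far more than the existence of an equilibrium. A game with rational payoffs has a rational equilibrium, this equilibrium has a short description, and linear programming delivers it.

Shapley \cite{Shapley} defined equilibria for vector payoffs by requiring that neither player can improve the payoff with respect to the vector order. Such equilibria are not interchangeable, see Corley \cite{Corley}, and they need not protect a player against the worst case. Hamel and L\"ohne \cite{HL} therefore compared strategies through the sets of payoffs which they leave to the opponent. A strategy is called minimal (for player I) or maximal (for player II) if this set, extended by free disposal, cannot be shrunk. Their main theorem \cite[Theorem 2.14]{HL} states that, for the ordering cone $\R^K_+$, every game has a pair of such strategies which is at the same time a Shapley equilibrium in a strengthened sense. Such a pair is called a strong set Shapley equilibrium.

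Hamel \cite{Hamel26} recently extended the worst case concept and the Nash type concept to players with general incomplete preferences. On the computational side, L\"ohne and Schrage \cite{LS} and L\"ohne \cite{Loehne23, Loehne24} gave finite methods for polyhedral convex set optimization, where sets are to be made as large as possible. In \cite[Section 1]{Loehne24} it is pointed out that the opposite direction, which is the one occurring in games, appears to be much harder. This direction also underlies the robust efficiency of Ehrgott, Ide and Sch\"obel \cite{EIS}. Eichfelder and Quintana \cite{EQ} treat it by semi-infinite reformulations, which address weakly minimal solutions.

What does the existence theorem of \cite{HL} leave open?

The first point concerns its hypothesis. Different cones for the two players are suggested in the conclusions of \cite{HL}. Theorem \ref{ThmExist} below gives the exact condition under which existence persists. Its sufficiency could also be obtained by adapting the proof in \cite{HL}, and its necessity follows from a $2 \times 2$ game.

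The second, more substantial point concerns the conclusion. The proof in \cite{HL} solves one scalar game and then appeals to an abstract domination theorem of Heyde and L\"ohne \cite{HeydeLoehne}. It neither constructs the equilibrium nor says anything about its coordinates. Since minimality is a quantified bilinear condition, it is not evident that a rational game has a rational equilibrium. The algorithm in \cite[Section 4]{HL} tests the points of a grid, with no guarantee that one of them passes, and each test needs all facets of a polyhedron in $\R^K$. We replace the compactness argument by a finite construction. It yields an equilibrium over the field generated by the data (Theorem \ref{ThmExist}), uses polynomially many linear programs, and leads to approximation in polynomial time even if $K$ is part of the input (Theorem \ref{ThmAlg}).

The third point is whether the scalar theory can be recovered completely, with short exact equilibria. The answer is no. Theorem \ref{ThmLower} provides games with two criteria and size polynomial in $d$ in which every minimal strategy has a probability in $(0, 2^{-2^d}]$. Hence the exponential running time of the exact method cannot be made polynomial, and this does not depend on any complexity assumption. We are not aware of earlier results on the rationality or the size of these equilibria.

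Several known ideas enter the proofs. The initial scalarization, the description of minimality by support functions and the minimality test via vertices are taken from \cite{HL}. Selecting among optimal strategies by a sequence of linear programs goes back to Dresher \cite{Dresher}, and successive scalarizations are used for set optimization in \cite{Loehne23}. Repeated squaring is the usual source of doubly exponential bounds, compare Goodman, Pollack and Sturmfels \cite{GPS} for order types and Hansen, Kouck\'y and Miltersen \cite{HKM} for concurrent reachability games. Here, the squaring has to be enforced in a one-shot game by minimality alone. For this, errors are spread by evaluating polynomials, as in the codes of Reed and Solomon \cite{RS}.

Section \ref{SecExist} contains the definitions and the existence theorem. The algorithmic results follow in Section \ref{SecAlg} and the lower bound in Section \ref{SecLower}. The standard facts (A1)--(A4) from convex analysis and linear programming which are used along the way are stated in the appendix.

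\section{A sharp existence theorem} \label{SecExist}

Let $G = (g_{ij})$ be an $m \times n$ matrix with entries in $\R^K$, understood as losses of player I and gains of player II. The simplices of mixed strategies are $P \subseteq \R^m$ and $Q \subseteq \R^n$. We set $v(p,q) = \sum_{i,j} p_i g_{ij} q_j$, $g_j(p) = \sum_i p_i g_{ij}$ and
\[
v_I(p) = \cb{v(p,q) \mid q \in Q} = \co\cb{g_1(p), \ldots, g_n(p)}, \qquad v_{II}(q) = \cb{v(p,q) \mid p \in P}.
\]
The preferences are given by closed convex cones $C_I, C_{II} \subseteq \R^K$ which are pointed, i.e. contain no line. Put $C = C_I + C_{II}$ and
\[
V_I(p) = v_I(p) - C_I, \qquad V_{II}(q) = v_{II}(q) + C_{II}.
\]
For a convex cone $D$ and a set $A$, let $\Max_D A = \cb{a \in A \mid (a + D) \cap A = \{a\}}$ and $\Min_D A = \Max_{-D} A$. Distances refer to the maximum norm, whose unit ball in $\R^K$ is denoted by $B$. The dual cone of $D$ is $D^+ = \cb{\alpha \mid \forall c \in D \colon \alpha^T c \geq 0}$.

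\begin{definition} \label{DefEq}
A strategy $\bar p \in P$ is {\em minimal} if no $p \in P$ satisfies $V_I(p) \subsetneq V_I(\bar p)$. A strategy $\bar q \in Q$ is {\em maximal} if no $q \in Q$ satisfies $V_{II}(q) \subsetneq V_{II}(\bar q)$. The pair $(\bar p, \bar q)$ is a {\em Shapley equilibrium} if
\[
v(\bar p, \bar q) \in \Max_{C_{II}} v_I(\bar p) \cap \Min_{C_I} v_{II}(\bar q),
\]
and a {\em strong Shapley equilibrium} if
\[
V_I(\bar p) \cap V_{II}(\bar q) \subseteq \Max_C v_I(\bar p) \cap \Min_C v_{II}(\bar q).
\]
If, in addition, $\bar p$ is minimal and $\bar q$ is maximal, one speaks of a {\em set Shapley equilibrium} and a {\em strong set Shapley equilibrium}, respectively.
\end{definition}

For $C_I = C_{II} = \R^K_+$, these are the concepts of \cite{HL}.\footnote{Numbers of statements refer to the arXiv version of January 2017. The inclusion printed in Definition 2.6 of that version is reversed. We use the direction which occurs in its Theorems 2.8 and 2.14.} A strong Shapley equilibrium is a Shapley equilibrium, because $v(p,q) \in V_I(p) \cap V_{II}(q)$ and $C$ contains both cones. The decisive condition will be
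\begin{equation} \label{EqCone}
C_I \cap (-C_{II}) = \{0\}.
\end{equation}
It says that no change of the payoff is an improvement for both players.

\begin{lemma} \label{LemStrong}
Let \eqref{EqCone} be satisfied.
\begin{enumerate}[(i)]
\item There is $w \in \Z^K$ with $w + 2B \subseteq C_I^+ \cap C_{II}^+$. In particular, $w^T c > 0$ for all $c \in C \setminus \{0\}$.
\item A pair $(p,q)$ is a strong Shapley equilibrium if, and only if, $(v_I(p) - v_{II}(q)) \cap C = \{0\}$.
\item Every saddle point of the scalar game $(w^T g_{ij})$ is a strong Shapley equilibrium.
\item If $(\hat p, \hat q)$ is a strong Shapley equilibrium, then so is every $(p,q)$ with $V_I(p) \subseteq V_I(\hat p)$ and $V_{II}(q) \subseteq V_{II}(\hat q)$.
\end{enumerate}
\end{lemma}

{\sc Proof.} (i) The set $S = \cb{c \in C_I \cup C_{II} \mid \|c\|_1 = 1}$ is compact. By \eqref{EqCone} and pointedness, $0 \notin \co S$. Hence some $w$ satisfies $w^T c \geq 3$ on $S$. After rounding $w$ to an integer vector one still has $w^T c \geq 2$ on $S$, which is the claim.

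(ii) Let the pair be strong, and let $a - b = c_1 + c_2$ with $a \in v_I(p)$, $b \in v_{II}(q)$, $c_1 \in C_I$, $c_2 \in C_{II}$. Then $a - c_1 = b + c_2$ lies in $\Max_C v_I(p) \cap \Min_C v_{II}(q)$, so $c_1 = c_2 = 0$. Conversely, assume the stated condition and take a point $z = a - c_1 = b + c_2$ of $V_I(p) \cap V_{II}(q)$. Then $c_1 + c_2 = 0$, so $z = a = b$ by \eqref{EqCone}. If $c \in C$ and $z + c \in v_I(p)$ or $z - c \in v_{II}(q)$, then $c \in v_I(p) - v_{II}(q)$, hence $c = 0$.

(iii) At a saddle point, $w^T(a - b) \leq 0$ for all $a \in v_I(p)$, $b \in v_{II}(q)$. Apply (i) and (ii).

(iv) Let $c \in (v_I(p) - v_{II}(q)) \cap C$. By the two inclusions, $c + c' \in v_I(\hat p) - v_{II}(\hat q)$ for some $c' \in C$. Thus $c + c' = 0$ by (ii), and $c = 0$ by (i). \pend

It remains to improve a given strategy to a minimal one. Only player I needs to be considered, since maximality is minimality for the matrix $-G^T$ and the cone $C_{II}$. Up to and including Proposition \ref{PropReduce}, we assume \eqref{EqCone} and fix $w$ as in (i). The worst case loss for a weight $\alpha \in C_I^+$ is $\sigma(p, \alpha) = \max_j \alpha^T g_j(p)$. By (A1),
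\begin{equation} \label{EqSupport}
V_I(p') \subseteq V_I(p) \quad \iff \quad \forall \alpha \in C_I^+ \colon \sigma(p', \alpha) \leq \sigma(p, \alpha).
\end{equation}

\begin{definition}
A nonempty compact convex set $X \subseteq P$ is a {\em lower set} if $p \in X$, $p' \in P$ and $V_I(p') \subseteq V_I(p)$ imply $p' \in X$. For $\eps \geq 0$, a strategy $\bar p$ is {\em $\eps$-minimal} if
\[
\of{p \in P, \; V_I(p) \subseteq V_I(\bar p)} \; \implies \; V_I(\bar p) \subseteq V_I(p) + \eps B.
\]
\end{definition}

Thus, $0$-minimal means minimal. For every $\hat p \in P$, the set
\[
X(\hat p) = \cb{p \in P \mid V_I(p) \subseteq V_I(\hat p)} = \cb{p \in P \mid g_j(p) \in V_I(\hat p), \; j = 1, \ldots, n}
\]
is a lower set. If $X$ is a lower set and $\alpha \in C_I^+$, then by \eqref{EqSupport} so is the set $X[\alpha]$ of minimizers of $\sigma(\cdot, \alpha)$ over $X$. Whether this step makes progress depends on the weight.

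\begin{example}
Consider the game of \cite[Example 2.15]{HL}, in which $C_I = \R^2_+$, $g_1(p) = (p_1, p_2)^T$ and $g_2(p) = (p_2, 0)^T$. The strategy $\hat p = (0,1)^T$ is optimal for the weight $\alpha = (1,1)^T$, but not minimal. One has $X(\hat p) = P$ and $P[\alpha] = P$: the point $g_1(p)$ moves, but $\alpha^T g_1(p)$ does not. The weight $(1,0)^T$ detects the motion of both points and reduces $P$ to the minimal strategy $(\frac12, \frac12)^T$.
\end{example}

For a lower set $X$, let $J$ be the set of those $j$ for which $g_j$ is constant on $X$, say with value $\bar g_j$. A weight $\alpha$ is called {\em generic} for $X$ if $\alpha^T g_l$ is non-constant on $X$ for every $l \notin J$. A generic weight may still be useless, because the maximum in $\sigma$ may be attained within $J$. To control this, put $W = \co\cb{\bar g_j \mid j \in J} - C_I$ and define the {\em gap} of $X$ by
\begin{equation} \label{EqGap}
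\gamma(X) = \min_{p \in X} \max_{1 \leq j \leq n} \dist(g_j(p), W).
\end{equation}
Moreover, for $\alpha_1, \ldots, \alpha_n \in C_I^+$ let
\[
\Phi(\alpha_1, \ldots, \alpha_n) = \min_{p \in X} \sum_{j=1}^n \Big( \alpha_j^T g_j(p) - \max_{l \in J} \alpha_j^T \bar g_l \Big).
\]
If $J = \emptyset$, both quantities are $+\infty$. If $X$ is a singleton, then $\gamma(X) = 0$.

\begin{lemma} \label{LemGap}
Let $X$ be a lower set with $J \neq \emptyset$. Then every minimizer $\bar p$ in \eqref{EqGap} is $\gamma(X)$-minimal, and
\begin{equation} \label{EqDual}
\gamma(X) = \max\Big\{ \Phi(\beta_1, \ldots, \beta_n) \;\Big|\; \beta_1, \ldots, \beta_n \in C_I^+, \; \sum_{j=1}^n \|\beta_j\|_1 \leq 1 \Big\}.
\end{equation}
\end{lemma}

{\sc Proof.} The set $W + \gamma(X) B$ is convex, is stable under subtraction of $C_I$ and contains all $g_j(\bar p)$. Hence it contains $V_I(\bar p)$. If $V_I(p) \subseteq V_I(\bar p)$, then $p \in X$ and so $W \subseteq V_I(p)$. This proves the first claim.

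The support function of $W$ equals $\max_{l \in J} \beta^T \bar g_l$ for $\beta \in C_I^+$ and $+\infty$ elsewhere. By (A1) and positive homogeneity, $\max_j \dist(g_j(p), W)$ is the maximum of $\sum_j (\beta_j^T g_j(p) - \max_{l \in J} \beta_j^T \bar g_l)$ over the compact convex set in \eqref{EqDual}. This sum is continuous, affine in $p$ and concave in $(\beta_1, \ldots, \beta_n)$. Now (A2) gives \eqref{EqDual}. \pend

The next result is the key step. Let $\Gamma$ be the least positive integer with $\|g_{ij}\|_\infty \leq \Gamma$ for all $i,j$.

\begin{proposition} \label{PropReduce}
Let $X$ be a lower set, $0 < \theta < \gamma(X)$ and
\[
\rho = \frac{\theta}{2 \Gamma n K (\|w\|_\infty + 2)}.
\]
Let $(\beta_1, \ldots, \beta_n)$ be a maximizer in \eqref{EqDual}, or zero if $J = \emptyset$, and let $\tilde\beta_j \in \rho \Z^K \cap (\beta_j + \rho B)$. Then for each $j$ there is $s_j \in \cb{0, \frac{1}{nK}, \frac{2}{nK}, \ldots, 1}$ such that
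\begin{equation} \label{EqWeight}
\alpha_j = \tilde\beta_j + \rho w + \rho \of{s_j, s_j^2, \ldots, s_j^K}^T
\end{equation}
is generic for $X$. For each such choice, $\alpha_1, \ldots, \alpha_n \in C_I^+$, and the lower set $X' = X[\alpha_1][\alpha_2] \cdots [\alpha_n]$ satisfies $\dim X' < \dim X$.
\end{proposition}

{\sc Proof.} For each $l \notin J$ pick $p, p' \in X$ with $g_l(p) \neq g_l(p')$. Then $\alpha_j^T (g_l(p) - g_l(p'))$ is a non-constant polynomial in $s_j$ of degree at most $K$. So at most $nK$ of the $nK+1$ values of $s_j$ fail to give a generic weight.

One has $\alpha_j \in \beta_j + \rho(w + 2B) \subseteq C_I^+$. If $J \neq \emptyset$, then
\[
\Phi(\alpha_1, \ldots, \alpha_n) \geq \Phi(\beta_1, \ldots, \beta_n) - 2\Gamma \sum_{j=1}^n \|\alpha_j - \beta_j\|_1 \geq \gamma(X) - \theta > 0.
\]
Take $p^0$ in the relative interior of $X'$. By this inequality (and trivially if $J = \emptyset$), there is $j$ with $\alpha_j^T g_j(p^0) > \max_{l \in J} \alpha_j^T \bar g_l$. Therefore $\sigma(p^0, \alpha_j) = \alpha_j^T g_l(p^0)$ for some $l \notin J$.

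The function $\sigma(\cdot, \alpha_j)$ is constant on $X'$ and majorizes the linear function $\alpha_j^T g_l$. The latter thus attains its maximum over $X'$ at a relative interior point, so it is constant on $X'$. It is not constant on $X$ since $\alpha_j$ is generic. Hence the affine hull of $X'$ is smaller than that of $X$. \pend

\begin{theorem} \label{ThmExist}
For pointed closed convex cones $C_I, C_{II} \subseteq \R^K$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item $C_I \cap (-C_{II}) = \{0\}$.
\item Every zero-sum matrix game with payoffs in $\R^K$ has a strong set Shapley equilibrium.
\item Every such game with $m = n = 2$ has a set Shapley equilibrium.
\end{enumerate}
Moreover, let (a) hold and let $\F$ be a subfield of $\R$. If all $g_{ij}$ belong to $\F^K$ and both cones are generated by finitely many vectors from $\F^K$, then there is a strong set Shapley equilibrium in $\F^m \times \F^n$.
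\end{theorem}

{\sc Proof.} (a) $\Rightarrow$ (b). Let $(\hat p, \hat q)$ be a saddle point of $(w^T g_{ij})$. Start with $X = X(\hat p)$ and apply Proposition \ref{PropReduce}, with a rational $\theta$, as long as $\gamma(X) > 0$. This ends after at most $m-1$ applications. Lemma \ref{LemGap} then gives a minimal $\bar p \in X(\hat p)$. In the same way, one finds a maximal $\bar q$ with $V_{II}(\bar q) \subseteq V_{II}(\hat q)$. By Lemma \ref{LemStrong} (iii) and (iv), $(\bar p, \bar q)$ is a strong set Shapley equilibrium.

Now let the data be given over $\F$. By (A3), $(\hat p, \hat q)$ can be chosen over $\F$. Then $X(\hat p)$ is described by a finite linear system over $\F$, with auxiliary variables. The weights \eqref{EqWeight} are rational, so by (A3) each subsequent set $X[\alpha]$ has such a description, too. The final set $X$ contains a point of $\F^m$, hence its vectors $\bar g_j$ lie in $\F^K$. Therefore the conditions $p \in X$ and $g_1(p), \ldots, g_n(p) \in W$ form a solvable linear system over $\F$, and $\bar p$ can be chosen in $\F^m$. The same applies to $\bar q$.

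(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Assume $0 \neq c \in C_I \cap (-C_{II})$ and consider
\[
G = \begin{pmatrix} c & 0 \\ 2c & 3c \end{pmatrix}.
\]
Then $V_I(p) = \max\{1 + p_2, 3p_2\} \, c - C_I$ and $V_{II}(q) = (2 + q_2) \, c + C_{II}$. By pointedness, both sets increase strictly with the factor of $c$. So $\bar p = \bar q = (1,0)^T$ are the only minimal and the only maximal strategy. However, $v(\bar p, \bar q) = c \notin \Max_{C_{II}} v_I(\bar p)$, because $0 \in v_I(\bar p) \cap (c + C_{II})$. \pend

\section{How to compute an equilibrium} \label{SecAlg}

In this section, \eqref{EqCone} is assumed, the payoffs are rational, and each cone is given by a finite list of nonzero rational generators. The binary length of all these data is denoted by $L$. None of the numbers $m$, $n$, $K$ is regarded as fixed. Given a rational $\hat p \in P$ and a rational $\eps \geq 0$, player I proceeds as follows.

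\begin{enumerate}[{\em Step} 1.]
\item Set $X = X(\hat p)$.
\item Compute $J$ and $\gamma(X)$. If $\gamma(X) \leq \eps$, return a minimizer in \eqref{EqGap}.
\item Set $\theta = \eps$ if $\eps > 0$, and $\theta = \min\{1, \gamma(X)/2\}$ if $\eps = 0$. Compute generic weights \eqref{EqWeight}, replace $X$ by $X[\alpha_1] \cdots [\alpha_n]$ and go to Step 2.
\end{enumerate}

By Proposition \ref{PropReduce}, Step 3 is executed at most $m-1$ times. By Lemma \ref{LemGap}, the result is an $\eps$-minimal strategy in $X(\hat p)$.

\begin{theorem} \label{ThmAlg}
\begin{enumerate}[(a)]
\item A rational strong set Shapley equilibrium can be computed by means of $L^{O(1)}$ linear programs, each with $L^{O(1)}$ variables and constraints. The number of bit operations is $L^{O(m+n)}$.
\item For rational $\eps > 0$, one can compute in time polynomial in $L$ and the binary length of $\eps$ a rational strong Shapley equilibrium $(p,q)$ with the following property. There is a strong set Shapley equilibrium $(\bar p, \bar q)$ such that
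\[
V_I(\bar p) \subseteq V_I(p) \subseteq V_I(\bar p) + \eps B, \qquad V_{II}(\bar q) \subseteq V_{II}(q) \subseteq V_{II}(\bar q) + \eps B.
\]
\item It can be decided in polynomial time whether a given rational pair is a strong set Shapley equilibrium.
\end{enumerate}
\end{theorem}

{\sc Proof.} A vector $w$ as in Lemma \ref{LemStrong} (i) is found by solving $w^T c \geq 2\|c\|_1$ for all generators $c$ and clearing denominators. Then a saddle point $(\hat p, \hat q)$ of $(w^T g_{ij})$ is computed. Both have length $L^{O(1)}$. The procedure is run for both players, and by Lemma \ref{LemStrong} the resulting pair is a strong Shapley equilibrium. We estimate the work for player I.

Let $c_1, \ldots, c_r$ generate $C_I$, and let $a_1, \ldots, a_\nu$ be the weights used so far, in their order. Note that $\nu \leq (m-1)n$. Consider the polyhedron $E$ of all $(p, \lambda, \mu, \xi)$ with $p \in P$, $\xi \in \R^\nu$ and, for $j = 1, \ldots, n$,
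\begin{gather}
\lambda_j \in Q, \qquad \mu_j \in \R^r_+, \qquad g_j(p) = \sum_{l=1}^n \lambda_{jl} \, g_l(\hat p) - \sum_{i=1}^r \mu_{ji} \, c_i, \label{EqLift} \\
\xi_k \geq a_k^T g_j(p), \qquad k = 1, \ldots, \nu. \notag
\end{gather}
Let $\xi^*$ be the lexicographic minimum of $\xi$ over $E$. Each new weight requires one linear program for the new component of $\xi^*$. The current set $X$ is the projection of the face $E^*$ of $E$ on which $\xi = \xi^*$. Since $E$ contains no line, $E^*$ contains a vertex of $E$. Consequently, if $b$ bounds the lengths of the coefficients of $E$, then $\xi^*$ has length $L^{O(1)} b$ by (A4). In other words, the lengths of the optimal values do not accumulate.

One linear program per inequality determines which inequalities are equalities on all of $E^*$. Gaussian elimination then yields the affine hull of $X$, and with it $J$, the vectors $\bar g_j$ and a test for genericity. If $J \neq \emptyset$, problem \eqref{EqGap} is a linear program once the points of $W$ are written as in \eqref{EqLift}. Problem \eqref{EqDual} becomes a linear program if the minimization over $E^*$ in the definition of $\Phi$ is replaced by its dual. All these problems have $L^{O(1)}$ variables and constraints. Their data arise from $E$ and $\xi^*$ through a bounded number of successive applications of (A4). So their solutions, including $\gamma(X)$, have length $L^{O(1)} b$ and are found in time polynomial in $L$ and $b$.

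(a) For $\eps = 0$, the number $\theta$ and hence the new weights have length $L^{O(1)} b$. Each execution of Step 3 therefore multiplies $b$ by at most $L^{O(1)}$, and $b \leq L^{O(m)}$ throughout. For player II, the bound is $L^{O(n)}$.

(b) For $\eps > 0$, the number $\rho$ is the same in all executions of Step 3, and $\tilde\beta_j / \rho$ is an integer vector of norm at most $1 + 1/\rho$. Hence the lengths of the weights \eqref{EqWeight} are bounded by a fixed polynomial in $L$ and the length of $\eps$, independently of the earlier weights. The same then holds for $b$ and for the running time. Let $p$ be the output. The procedure with $p$ in place of $\hat p$ and with tolerance zero shows that $X(p)$ contains a minimal $\bar p$. Since $p$ is $\eps$-minimal, the inclusions for $V_I$ follow. Player II is treated alike, and Lemma \ref{LemStrong} (iv) applies to $(\bar p, \bar q)$.

(c) Let $(\hat p, \hat q)$ now be the given pair. By Lemma \ref{LemStrong}, it is a strong Shapley equilibrium if, and only if, the maximum of $w^T c$ over $c \in (v_I(\hat p) - v_{II}(\hat q)) \cap C$ is zero. This is a linear program.

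Minimality is tested as in \cite[Section 4]{HL}, but with \eqref{EqLift} in place of a list of facets. The point $g_j(\hat p)$ is a vertex of $V_I(\hat p)$ exactly if the system
\[
\alpha^T c_i \geq 1 \quad (i = 1, \ldots, r), \qquad \alpha^T (g_j(\hat p) - g_l(\hat p)) \geq 1 \quad \text{whenever } g_l(\hat p) \neq g_j(\hat p)
\]
has a solution $\alpha$. In this case, it is the unique maximizer of $\alpha$ over $V_I(\hat p)$. For $p \in X(\hat p)$, it thus belongs to $V_I(p)$ exactly if $\sigma(p, \alpha) = \sigma(\hat p, \alpha)$. Moreover, $V_I(p) = V_I(\hat p)$ exactly if $V_I(p)$ contains all vertices of $V_I(\hat p)$. Hence $\hat p$ is minimal if, and only if, it minimizes $\sigma(\cdot, \alpha)$ over $X(\hat p)$ for each of these at most $n$ weights. By \eqref{EqLift}, these are linear programs of polynomial size. Maximality of $\hat q$ is tested in the same way. \pend

\section{Games without short equilibria} \label{SecLower}

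The exponential bound in Theorem \ref{ThmAlg} (a) is caused only by the growth of the numbers involved. This growth turns out to be a feature of the equilibria themselves. Throughout this section, $K = 2$ and $C_I = C_{II} = \R^2_+$.

\begin{theorem} \label{ThmLower}
For every integer $d \geq 2$ there is a game with $O(d^3)$ rows, $O(d^7)$ columns and payoffs in $\Z^2$ of binary length $O(d \log d)$ in which every minimal strategy $p$ satisfies
\[
0 < p_d \leq 2^{-2^d}.
\]
\end{theorem}

The game will be specified through its function $\sigma$. A function $a \colon \R^N \times \R \to \R$ is called biaffine if $a(z,y)$ is affine in $z$ for fixed $y$ and affine in $y$ for fixed $z$. Let $h$ be the maximum of a finite family $\mathcal A$ of such functions. Let $Y = [0, \hat y]$ with $\hat y > 0$, and let $Z = \prod_{i=1}^N [\ell_i, \ell_i + \omega_i]$ be a box with $\sum_i \omega_i \leq 1$. A point $z \in Z$ is called {\em dominated} if there is $z' \in Z$ with $h(z', y) \leq h(z,y)$ for all $y \in Y$ and strict inequality for some $y \in Y$.

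\begin{lemma} \label{LemRealize}
There is a game with $N+1$ rows and $(N+1)|\mathcal A|$ columns such that, for every minimal strategy $p$, the point $z(p) = (\ell_i + p_i)_{i=1}^N$ belongs to $Z$ and is not dominated.
\end{lemma}

{\sc Proof.} We use an exact penalty. Let $\Lambda$ be the least integer exceeding the Lipschitz constants, for the maximum norm, of all $a(\cdot, y)$ with $a \in \mathcal A$, $y \in Y$. Put $e_0(p) = 0$ and $e_i(p) = p_i - \omega_i$ for $i = 1, \ldots, N$. The columns are indexed by $(a,i) \in \mathcal A \times \{0, \ldots, N\}$, with
\[
g_{(a,i)}(p) = \begin{pmatrix} a(z(p), 0) + \Lambda e_i(p) \\ a(z(p), \hat y) + \Lambda e_i(p) \end{pmatrix}.
\]
This function is affine on $P$, and its values at the unit vectors are the entries of the column. Each weight in $\R^2_+$ is a nonnegative multiple of $\alpha_y = (1 - y/\hat y, \, y/\hat y)^T$ for some $y \in Y$, and
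\[
\sigma(p, \alpha_y) = h(z(p), y) + \Lambda \dist(z(p), Z).
\]
Every point of $Z$ has the form $z(p')$ with $p' \in P$. If $z(p) \notin Z$, passing to a nearest point of $Z$ strictly decreases this expression for all $y \in Y$. If $z(p) \in Z$ is dominated, passing to a dominating point decreases it for some $y$ and increases it for none. In both cases, $p$ is not minimal by \eqref{EqSupport}. \pend

\subsection{The construction}

The goal is to force $x_k \approx x_{k-1}^2$ for coordinates $x_1, \ldots, x_d$ of $z$. It is not enough to punish a violation at a single weight, since an arbitrarily small advantage at another weight can keep a strategy minimal. Therefore, we use $d^2$ regions of weights, located near the {\em sites} $\tau \in \{1, \ldots, d^2\}$. A violation will be expensive at all but $d-1$ sites. In addition, costs can be shifted away from any $d-1$ sites. In this way, removing a violation will be harmless at all sites simultaneously.

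Put $Y = [0, d^2+1]$, $U = d^{2d}$, $M = 12 d^2$ and, for $k = 0, \ldots, d$,
\[
R_k = \frac{6^{-k}}{9U}, \qquad b_k = 5 \cdot 4^k M U \delta,
\]
where $\delta$ is the largest power of $\frac12$ such that
\begin{equation} \label{EqDelta}
\eta := 2^d M \delta \leq R_d \qquad \text{and} \qquad b_d \leq \frac{1}{8d^3}.
\end{equation}
Then $\log(1/\delta) = O(d \log d)$ and $\delta \leq 1/(3d)$. Note that $\tau^k \leq U$ for all sites $\tau$ and all $k \leq d$.

For $k = 1, \ldots, d$, the {\em variables of level $k$} are
\begin{gather*}
x_k \in [0, \delta], \qquad u_{k,i} \in [0, \delta] \quad (0 \leq i \leq k-2), \\
s_{\tau,k} \in [0, \delta], \qquad t_{\tau,k} \in [-b_{k-1}, b_{k-1}] \quad (1 \leq \tau \leq d^2).
\end{gather*}
Together they form the vector $z$, with $x_1, \ldots, x_d$ listed first, and the intervals define the box $Z$. There are $N \leq 3d^3$ intervals of length at most $2b_d$, so the lengths sum to at most one.

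With the constant $x_0 = \delta$ and with $F_{\tau,0} = 0$, define
\begin{align*}
y_{\tau,k} & = \tau + \sum_{i=0}^k x_i \tau^i, \\
\pi_{\tau,k}(y) & = x_{k-1}(y - \tau) - x_k \tau^{k-1} - \sum_{i=0}^{k-2} u_{k,i} \tau^i, \\
F_{\tau,k}(y) & = \max\big\{ t_{\tau,k} + 2M |\pi_{\tau,k}(y)|, \; 2F_{\tau,k-1}(y) - t_{\tau,k} \big\} + x_k - s_{\tau,k} + \frac1d \sum_{\zeta=1}^{d^2} s_{\zeta,k}, \\
H_{\tau,k}(y) & = F_{\tau,k}(y) + R_k |y - y_{\tau,k}|.
\end{align*}
Here $0 \leq k \leq d$ in the first and the last line, and $1 \leq k \leq d$ in the other two. The dependence on $z$ is suppressed in the notation. An object with index $k$ depends only on variables of level at most $k$. Finally, let
\[
h(z,y) = \max\cb{2\tau y - \tau^2 + H_{\tau,k}(y) \mid 1 \leq \tau \leq d^2, \; 0 \leq k \leq d}.
\]
By induction, $F_{\tau,k}$ is a maximum of $2k+1$ biaffine functions. (The only purpose of $t_{\tau,k}$ is to keep this number from doubling at each level.) Hence $h$ is a maximum of $O(d^4)$ biaffine functions.

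\begin{lemma} \label{LemBounds}
Let the variables of level at most $k$ lie in their intervals. Then $|y_{\tau,k} - \tau| \leq \frac18$, the function $F_{\tau,k}$ is $\eta$-Lipschitz in $y$, and $|F_{\tau,k}| \leq b_k$ and $|H_{\tau,k}| < \frac14$ on $Y$.
\end{lemma}

{\sc Proof.} One has $|y_{\tau,k} - \tau| \leq (d+1) U \delta \leq b_0 \leq \frac18$. By induction, $F_{\tau,k}$ is $2^k M \delta$-Lipschitz. On $Y$ it holds $|\pi_{\tau,k}| \leq 2U\delta$, and the terms of $F_{\tau,k}$ outside the maximum have a sum of modulus at most $(d+1)\delta \leq MU\delta$. So, inductively, $|F_{\tau,k}| \leq 3b_{k-1} + 5MU\delta \leq b_k$. Finally, $|H_{\tau,k}| \leq b_d + R_0 (d^2+1) \leq \frac18 + \frac19$. \pend

The {\em cost} of level $k \geq 1$ at site $\tau$ is
\[
\kappa_{\tau,k} = F_{\tau,k}(y_{\tau,k-1}) - F_{\tau,k-1}(y_{\tau,k-1}).
\]

\begin{lemma} \label{LemCost}
For $z \in Z$, $1 \leq k \leq d$ and every set $S$ of exactly $d$ sites,
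\[
\sum_{\tau \in S} \kappa_{\tau,k} \; \geq \; d x_k + M |x_k - x_{k-1}^2| \; \geq \; d x_{k-1}^2.
\]
\end{lemma}

{\sc Proof.} The maximum of two numbers is at least their mean, so
\[
\kappa_{\tau,k} \geq M |\pi_{\tau,k}(y_{\tau,k-1})| + x_k - s_{\tau,k} + \frac1d \sum_{\zeta} s_{\zeta,k}.
\]
After summation over $S$, the terms involving $s$ contribute a nonnegative amount. Next,
\begin{equation} \label{EqPoly}
\pi_{\tau,k}(y_{\tau,k-1}) = (x_{k-1}^2 - x_k) \tau^{k-1} + \sum_{i=0}^{k-2} (x_{k-1} x_i - u_{k,i}) \tau^i =: \psi(\tau)
\end{equation}
is a polynomial in $\tau$. For distinct $\tau_1, \ldots, \tau_k \in S$, Lagrange interpolation gives
\[
x_{k-1}^2 - x_k = \sum_{i=1}^k \frac{\psi(\tau_i)}{\prod_{j \neq i} (\tau_i - \tau_j)}.
\]
The denominators are nonzero integers, hence $\sum_{\tau \in S} |\psi(\tau)| \geq |x_k - x_{k-1}^2|$. This proves the first inequality. The second one follows from $M \geq d$. \pend

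\subsection{Minimality forces repeated squaring}

\begin{proposition} \label{PropSquare}
If $z \in Z$ is not dominated, then
\begin{equation} \label{EqSquare}
\tfrac12 x_{k-1}^2 \leq x_k \leq \tfrac32 x_{k-1}^2, \qquad k = 1, \ldots, d.
\end{equation}
\end{proposition}

{\sc Proof.} Suppose that \eqref{EqSquare} fails, and let $k$ be the first index for which it does. Then $\phi := x_{k-1}^2$ is positive. Let $S$ be the set of sites with $\kappa_{\tau,k} < 6d\phi$. By Lemma \ref{LemCost}, any $d$ costs of level $k$ sum to more than $M\phi/2 = 6d^2\phi$. Therefore $|S| \leq d-1$. We construct a point $z'$ which dominates $z$. Primed symbols refer to $z'$.

\medskip {\em Definition of $z'$.} The variables of level less than $k$ are kept. For $l = k, \ldots, d$, set successively
\[
x'_l = (x'_{l-1})^2, \qquad u'_{l,i} = x'_{l-1} x'_i, \qquad t'_{\tau,l} = F'_{\tau,l-1}(y'_{\tau,l-1}),
\]
and let $s'_{\tau,l} = 3d\phi$ if $l = k$ and $\tau \in S$, and $s'_{\tau,l} = 0$ otherwise. Since $3d\phi \leq 3d\delta^2 \leq \delta$, Lemma \ref{LemBounds} and induction on $l$ show $z' \in Z$.

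By \eqref{EqPoly}, $\pi'_{\tau,l}(y'_{\tau,l-1}) = 0$ for $l \geq k$. So at $y'_{\tau,l-1}$ both entries of the maximum in $F'_{\tau,l}$ are equal to $F'_{\tau,l-1}(y'_{\tau,l-1})$. This gives $\kappa'_{\tau,l} = x'_l$ for $l > k$, and
\begin{equation} \label{EqNewCost}
\kappa'_{\tau,k} = \phi - s'_{\tau,k} + 3|S|\phi \leq
\begin{cases} -2\phi & \text{if } \tau \in S, \\ (3d-2)\phi & \text{if } \tau \notin S. \end{cases}
\end{equation}

{\em The point $z'$ is nowhere worse than $z$.} Fix a site $\tau$ and $y \in Y$, and abbreviate
\[
\bar y = y_{\tau,k-1}, \qquad f = F_{\tau,k-1}(\bar y), \qquad \Delta = |y - \bar y|.
\]
From $R_{k-1} = 6R_k$, $\eta \leq R_k$ and Lemma \ref{LemBounds} one gets
\begin{equation} \label{EqOld}
H_{\tau,k-1}(y) \geq f + 5R_k \Delta, \qquad H_{\tau,k}(y) \geq f + \kappa_{\tau,k} - R_k \Delta.
\end{equation}
On the other hand, $x'_k = \phi$ and $\sum_{l > k} x'_l \leq \phi$. Hence $\sum_{l \geq k} |y'_{\tau,l} - y'_{\tau,l-1}| \leq 2U\phi$. Adding up the inequalities
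\[
F'_{\tau,i}(y'_{\tau,i}) \leq F'_{\tau,i-1}(y'_{\tau,i-1}) + \kappa'_{\tau,i} + \eta |y'_{\tau,i} - y'_{\tau,i-1}|, \qquad i = k, \ldots, l,
\]
yields $F'_{\tau,l}(y'_{\tau,l}) \leq f + \kappa'_{\tau,k} + \phi + 2\eta U\phi$ for every $l \geq k$. Since $|y - y'_{\tau,l}| \leq \Delta + 2U\phi$, $\eta + R_l \leq 2R_k$ and $(2\eta + 4R_k)U \leq 1$, it follows that
\begin{equation} \label{EqNew}
H'_{\tau,l}(y) \leq f + \kappa'_{\tau,k} + 2\phi + 2R_k \Delta, \qquad l \geq k.
\end{equation}
Now combine \eqref{EqNewCost}, \eqref{EqOld} and \eqref{EqNew}. If $\tau \in S$, then
\[
H'_{\tau,l}(y) \leq f + 2R_k\Delta \leq H_{\tau,k-1}(y).
\]
If $\tau \notin S$, then $\kappa_{\tau,k} \geq 6d\phi$ and
\begin{equation} \label{EqMean}
H'_{\tau,l}(y) \leq f + 3d\phi + 2R_k\Delta \leq \tfrac12 \big( H_{\tau,k-1}(y) + H_{\tau,k}(y) \big).
\end{equation}
As $H'_{\tau,l} = H_{\tau,l}$ for $l < k$, we have shown $h(z', y) \leq h(z,y)$ for all $y \in Y$.

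\medskip {\em The point $z'$ is somewhere better than $z$.} By Lemma \ref{LemCost}, for each $i$ at most $d-1$ sites satisfy $\kappa_{\tau,i} < x_{i-1}^2$. Since $k(d-1) < d^2$, there is a site $\tau \notin S$ with $\kappa_{\tau,i} \geq x_{i-1}^2$ for all $1 \leq i < k$. Let $\bar y$ and $f$ belong to this site.

For $1 \leq i < k$, \eqref{EqSquare} is valid, so $x_i \leq \frac32 x_{i-1}^2 \leq \frac12 x_{i-1}$. Therefore $|\bar y - y_{\tau,i-1}| \leq 2Ux_i \leq 3Ux_{i-1}^2$ and
\[
H_{\tau,i}(\bar y) - H_{\tau,i-1}(\bar y) \geq \kappa_{\tau,i} - (2\eta + R_{i-1}) |\bar y - y_{\tau,i-1}| \geq (1 - 9R_0U) \, x_{i-1}^2 = 0.
\]
Thus $H'_{\tau,l}(\bar y) \leq H_{\tau,k-1}(\bar y) = f$ for $l < k$. Together with \eqref{EqMean} and \eqref{EqOld}, both for $\Delta = 0$, this gives
\[
H'_{\tau,l}(\bar y) \leq f + 3d\phi < f + 6d\phi \leq H_{\tau,k}(\bar y), \qquad l = 0, \ldots, d.
\]
For any other site $\zeta$, the bound $|\bar y - \tau| \leq \frac18$ implies
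\[
(2\tau\bar y - \tau^2) - (2\zeta\bar y - \zeta^2) = (\bar y - \zeta)^2 - (\bar y - \tau)^2 \geq \tfrac34,
\]
whereas $H'_{\zeta,l}(\bar y) - H_{\tau,k}(\bar y) < \frac12$ by Lemma \ref{LemBounds}. Altogether,
\[
h(z', \bar y) < 2\tau\bar y - \tau^2 + H_{\tau,k}(\bar y) \leq h(z, \bar y).
\]
Hence $z$ is dominated, a contradiction. \pend

{\sc Proof of Theorem \ref{ThmLower}.} Apply Lemma \ref{LemRealize} to $h$ and $Z$. The resulting game has $O(d^3)$ rows and $O(d^7)$ columns. The coefficients of the biaffine functions have modulus at most $2^{O(d \log d)}$, and so do $\Lambda$ and the payoffs. The number $9d \, 6^d U \delta^{-2} = 2^{O(d \log d)}$ is a common denominator of the payoffs. Multiplying by it gives integer payoffs of the stated length and does not affect minimality.

If $p$ is minimal, then $z(p)$ satisfies \eqref{EqSquare}, and $p_d = x_d$. Starting from $x_0 = \delta \leq \frac14$, one obtains $0 < 2x_k \leq (2x_{k-1})^2$ for all $k$. Thus $0 < p_d \leq (2\delta)^{2^d} \leq 2^{-2^d}$. \pend

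\begin{remark}
By Theorem \ref{ThmExist}, these games do have rational strong set Shapley equilibria. By Theorem \ref{ThmLower}, each of them contains a fraction whose denominator has at least $2^d$ binary digits, while the length of the game is polynomial in $d$. Hence no polynomial time algorithm can output an exact equilibrium, or even one minimal strategy, as a list of fractions in binary notation. Likewise, a grid as used in \cite[Section 5]{HL} contains no minimal strategy at all unless its stepsize is at most $2^{-2^d}$. Adding zero components extends these statements to every $K \geq 2$.
\end{remark}

\section{Conclusions and perspectives}

Strong set Shapley equilibria exist for all games precisely if no change of the payoff benefits both players. For polyhedral cones, they share several features of scalar saddle points: they can be chosen over the field of the data, they are reached by polynomially many linear programs, and they are recognized in polynomial time. The existence of short exact equilibria, however, is lost as soon as there is a second criterion. Approximation of the payoff sets, at a cost polynomial in the number of correct digits, remains possible.

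Some questions are left open. The lower bound $2^{\Omega(m^{1/3})}$ for the length of a minimal strategy does not match the upper bound $L^{O(m)}$ from the proof of Theorem \ref{ThmAlg}. Part (b) of that theorem approximates payoff sets, and we do not know whether the probabilities of an exact equilibrium can be approximated in polynomial time as well. Finally, Theorem \ref{ThmLower} does not exclude fast algorithms with compressed output, such as arithmetic circuits.

\section*{Appendix}

The following standard results are used in the paper. See Rockafellar \cite{Rockafellar} for the first two and Schrijver \cite{Schrijver} for the other two.

\medskip\noindent (A1) For a nonempty closed convex set $A \subseteq \R^K$, let $\sigma_A(\alpha) = \sup_{a \in A} \alpha^T a$ be its support function. For two such sets, $A \subseteq A'$ is equivalent to $\sigma_A \leq \sigma_{A'}$. The distance in the maximum norm satisfies
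\[
\dist(z, A) = \max\cb{\alpha^T z - \sigma_A(\alpha) \mid \|\alpha\|_1 \leq 1}.
\]

\noindent (A2) Let $X$ and $Y$ be nonempty compact convex subsets of finite-dimensional spaces. If $f \colon X \times Y \to \R$ is continuous, convex in the first and concave in the second argument, then $\min_X \max_Y f = \max_Y \min_X f$.

\medskip\noindent (A3) A solvable finite system of linear equations and weak inequalities with coefficients in a subfield $\F$ of $\R$ has a solution over $\F$. A linear program over $\F$ with a finite optimal value has an optimal solution over $\F$.

\medskip\noindent (A4) Consider rational linear systems and linear programs with at most $N$ variables and constraints whose coefficients have binary length at most $b$. Every vertex of the feasible set has length $N^{O(1)} b$. Solvability can be decided in time polynomial in $N$ and $b$. Within such time, one can also compute an optimal solution if one exists, and a parametrization of the solution set of a system of equations, in both cases with output of length $N^{O(1)} b$.

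\end{document}
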